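# Combinatorial Auctions with k-wise Dependent Valuations: A Communication Threshold at Approximation Ratio Θ(k²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valuation on $m$ items is $k$-wise dependent if its complementarities and substitutabilities involve at most $k$ items at a time. Conitzer, Sandholm and Santi showed that such a valuation can be learned with $O(m^k)$ value queries, and that learning it takes super-polynomially many when $k$ is unbounded. An auctioneer, however, only needs a good allocation, and may ask questions of any kind.

We show that the communication needed to find a good allocation has a threshold at approximation ratio $\Theta(k^2)$. We assume that values are non-negative, that the seller may keep items, and that computation is unrestricted. Ratio $O(k^2)$ is then achieved with one message per bidder, consisting of one value and $O(m\log(k+1))$ further bits. In contrast, for fixed $k$ and large $m$, any ratio $\gamma$ below a small constant times $k^2$ requires $m^{k-O(\sqrt\gamma)}$ bits, even with randomization and free disposal. Hence a ratio of $o(k^2)$ costs $m^{k-o(k)}$ bits, which is asymptotically the exponent of full revelation.

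We also obtain ratio $O(k^2)$ for posted item prices with independent bidders, and for simultaneous first-price auctions with complete information. Finally, we show that when $k\to\infty$, polynomially many value queries to real-valued valuations cannot guarantee a ratio better than $m^{1-o(1)}$.

## 1 Introduction

**Background.** In a combinatorial auction (CA), $m$ items are divided among $n$ bidders who have private values for bundles. For general monotone valuations, polynomial communication suffices to approximate the optimal welfare within $O(\sqrt m)$ [15], while ratio $m^{1/2-\epsilon}$ requires exponential communication [16, 17]. Better guarantees must rely on structure in the preferences.

Conitzer, Sandholm and Santi [5] proposed to measure this structure by the degree of interdependency between items. Their class $\mathbf{G_k}$ consists of the valuations obtained by adding up weights, of either sign, on sets of at most $k$ items. They proved that these valuations can be learned with $O(m^k)$ value queries, and that no polynomial number suffices if $k$ grows with $m$.

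Later guarantees need more structure. Abraham et al. [1] obtained ratio $k$ when all weights are non-negative. Feige et al. [10] introduced the class MPH-$k$ of pointwise maxima of such functions, and obtained ratio $k+1$ with demand queries. They proved that monotone $\mathbf{G_2}$ valuations are in MPH-2. They also conjectured that monotone $\mathbf{G_k}$ valuations are in MPH-$O(k^2)$, and used Markov's polynomial inequality to prove this for symmetric valuations. Ezra et al. [9] proved communication lower bounds for two MPH-$k$ bidders, but these do not transfer to $\mathbf{G_k}$, since taking maxima does not preserve the degree.

**Motivation.** These results leave open a basic question behind [5]: how does the degree of interdependency determine the communication that a CA needs? The lower bound of [5] concerns exact learning with value queries. It does not exclude a protocol that finds a nearly optimal allocation while learning very little. In the other direction, for $k\ge3$ and weights of both signs, we know of no earlier protocol that has a ratio depending only on $k$ and communication bounded by a fixed power of $m$.

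**Summary of results.** We determine, up to a constant factor, the ratio at which communication becomes expensive.

- A deterministic protocol achieves ratio $\pi^2k^2+6$ on $\mathbf{G_k}$ with one message of near-linear length per bidder (Theorem 1). Free disposal is not needed.
- For fixed $k$ and large $m$, any ratio $\gamma$ below a small constant times $k^2$ requires $m^{k-O(\sqrt\gamma)}$ bits (Theorem 3). This is our main result. It holds for randomized protocols, for monotone valuations, and with at most $k^4$ bidders.
- Ratio $\pi^2k^2$ is achieved by posted item prices when valuations are drawn independently from known distributions. It is also achieved by every complete-information equilibrium of simultaneous first-price auctions (Theorem 2).
- If $k\to\infty$, then polynomially many value queries to monotone real-valued valuations give no ratio better than $m^{1-o(1)}$ (Theorem 4). Thus even a very rough allocation is hard to find with the queries considered in [5].

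In particular, if $k\to\infty$ and $k\le m^{1/20}$, the best ratio achievable with polynomial communication is $\Theta(k^2)$.

Our upper bounds are of the order that the conjecture of [10] would give, but they neither use nor settle that conjecture. They rest on a known connection between degree and fractional block sensitivity [2, 14]. The main lower bound requires a new construction of monotone low-degree valuations.

**Remark.** We study communication, and place no limit on computation. Except in Theorem 2, bidders are assumed to follow the protocol. The seller may leave items unsold, which matters only when disposal is costly for the bidders.

## 2 k-wise dependent valuations

Let $I$ be the set of $m$ items. A *valuation* is a function $v:2^I\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It belongs to $\mathbf{G_k}$ if there are real weights $\mu(T)$ such that
$$v(S)=\sum_{T\subseteq S,\ 1\le|T|\le k}\mu(T)\qquad\text{for all }S\subseteq I .$$
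Equivalently, $v(S)$ is a polynomial of degree at most $k$ in the indicator vector of $S$. A valuation is *monotone*, or satisfies *free disposal*, if $v(T)\le v(S)$ whenever $T\subseteq S$. It is a *$b$-bit valuation* if its values are integers smaller than $2^b$. For a vector $w$ indexed by items, we write $w(S)=\sum_{e\in S}w_e$.

An *allocation* gives disjoint bundles $S_1,\dots,S_n$ to the bidders. Its *welfare* is $\sum_i v_i(S_i)$, and OPT denotes the maximum welfare.

In a *protocol*, each bidder knows only her own valuation. The bidders write messages on a common blackboard and may use public random coins. The messages and the coins determine an allocation. The *cost* is the worst-case number of bits written. A protocol or algorithm has *ratio* $\gamma\ge1$ on a class of instances if its expected welfare is at least $\mathrm{OPT}/\gamma$ on each of them.

A valuation in $\mathbf{G_k}$ is determined by its values on the bundles of at most $k$ items. So full revelation achieves ratio 1 at cost at most $nbm^k$.

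## 3 Allocation with near-linear communication

Call a bundle $S$ *lean* for $v$ if $v(T)\le v(S)$ for all $T\subseteq S$. The bundles of an optimal allocation are lean. So is any bundle that maximizes utility at non-negative item prices. Throughout, let
$$\kappa=\pi^2k^2/4 .$$

**Proposition 1** *Let $v\in\mathbf{G_k}$, and let $S$ be lean for $v$. There is a non-negative vector $w$, supported on $S$, such that $w(S)\le\kappa\,v(S)$ and*
$$v(S\setminus R)\ge v(S)-w(R)\qquad\text{for all }R\subseteq S .$$

We call $w$ a *supporting vector* of $S$. It bounds the damage caused by losing any part of $S$, although it ignores the individual interdependencies. The proposition is a real-valued, dual form of the bound on fractional block sensitivity due to Kulkarni and Tal [14]. Our proof adapts the argument of Anshu, Ben-David and Kundu [2]. All proofs of numbered results are in the Appendix.

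The following protocol is modelled on the greedy algorithm of Dobzinski, Nisan and Schapira [6]. Start with the vector $p=0$, and visit the bidders in order.

1. Bidder $i$ announces a bundle $S_i$ maximizing $v_i(S)-2p(S)$, together with $v_i(S_i)$.
2. She announces a vector $w_i$, obtained by rounding each entry of a supporting vector of $S_i$ up to a multiple of $v_i(S_i)/m$. If $v_i(S_i)=0$, then $w_i=0$.
3. The vector $p$ is replaced by $p+w_i$.

At the end, each item goes to the last bidder whose bundle contained it, if there is one.

**Theorem 1** *On $b$-bit valuations in $\mathbf{G_k}$, this protocol has ratio $\pi^2k^2+6$, and each bidder writes $b+O(m\log(k+1))$ bits.*

Supporting vectors also fit the standard analyses of posted prices [8, 11] and of smooth auctions [18].

**Theorem 2** *Suppose that all valuations belong to $\mathbf{G_k}$.*

*(a) Let the valuations be drawn independently from known distributions with $\mathbb E[\mathrm{OPT}]<\infty$. Let the bidders arrive in a fixed order, each buying a utility-maximizing bundle of unsold items. There are static anonymous item prices for which the expected welfare is at least $\mathbb E[\mathrm{OPT}]/(\pi^2k^2)$.*

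*(b) Let the items be sold in simultaneous first-price auctions, with complete information, in which bidders may abstain on any item. Every coarse correlated equilibrium has expected welfare at least $\mathrm{OPT}/(\pi^2k^2)$.*

## 4 Allocation below the k² threshold

The protocol above learns about $m$ numbers from a bidder whose valuation may have on the order of $m^k$ parameters. One might expect steady gains from learning $m^2,m^3,\dots$ numbers. The next theorem shows that, for large $k$, even $m^{0.99k}$ bits improve the ratio by only a constant factor.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\gamma\ge1$, $k\ge C\sqrt\gamma$, $m\ge k^{20}$ and $b=\lceil(k+3)\log_2m\rceil$. For some $n\le k^4$, every protocol that has ratio $\gamma$ on $n$ bidders with monotone $b$-bit valuations in $\mathbf{G_k}$ has cost at least*
$$\left(\frac{m}{k^6\ln m}\right)^{k-C\sqrt\gamma}.$$

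As in [16] and [7], we reduce from set disjointness. There is a public list of $N$ allocations, and each bidder likes some of them. The welfare should be high if some allocation is liked by everyone, and low if none is liked by two bidders. The usual valuation is a maximum over the liked bundles. A maximum has high degree, so we use a sum instead. We must then prevent one bidder from collecting many terms of the sum, while keeping the valuation monotone.

We split each listed bundle into a *key* and a *lock*, and each term of the sum is a product of two polynomials.

The key identifies the allocation. It is recognized by the $d$-th power of a linear form, where $d=k-O(\sqrt\gamma)$ is odd. The contributions of unrelated keys cancel, which allows $N$ to be $m^{d-O(1)}$. The same cancellation underlies the storage capacity of higher-order associative memories [4].

The lock makes different allocations conflict. It is recognized by a polynomial of degree $O(\sqrt\gamma)$ that collapses once a fraction of order $1/\gamma$ of the lock is lost. This polynomial also obeys a Bessel inequality, which limits each bidder to a constant total value from the keys she holds.

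The resulting sum is not monotone. We repair it by adding a correction whose total over all bidders is small in every allocation. The degrees of the key and the lock add, and this gives the exponent $k-O(\sqrt\gamma)$.

**Remark.** Negative weights are essential. Suppose that all weights are non-negative, as in the strongly super-modular valuations of [5]. Then $v(S)=v(I)\Pr[T\subseteq S]$, where $T$ is sampled in proportion to its weight. By Hoeffding's inequality, $\mathrm{poly}(n,m,1/\epsilon)$ samples estimate all values within $\epsilon v(I)/n$, except with probability $\epsilon/n$. Since $v_i(I)\le\mathrm{OPT}$, sending the samples and $v_i(I)$ achieves ratio $1+O(\epsilon)$, for every $k$.

## 5 Allocation with value queries

The protocol of Section 3 cannot be simulated with few value queries.

**Theorem 4** *Let $k\ge2$ and $q\ge1$. Suppose that a randomized algorithm asks at most $q$ value queries in total, receives exact answers, and has ratio $\gamma$ on all instances with at most $m$ bidders with monotone real-valued valuations in $\mathbf{G_k}$. Then*
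$$\gamma=\Omega\!\left(\frac{m}{k^2\,(qm^5)^{1/(k-1)}}\right),$$
*where the implied constant is absolute.*

A dependence of the form $q^{\Theta(1/k)}$ is unavoidable, by the bundling idea of Holzman et al. [13]. Divide the items into $h\le m$ nearly equal lots, learn the valuations on unions of lots with $nh^k$ queries, and allocate the lots optimally. For monotone valuations this has ratio $O(m/\sqrt h)$. Indeed, at most $m/\sqrt h$ optimal bundles contain more than $\sqrt h$ items, and we can give everything to the best of their owners. Alternatively, we can serve the other bidders greedily by value, each blocking at most $2m/\sqrt h$ others.

## 6 The $\mathbf{G_k}$ hierarchy

For fixed $k$ and $\gamma$, let $e_k(\gamma)$ be the infimum of the exponents $e\ge0$ such that ratio $\gamma$ can be achieved on $b$-bit valuations in $\mathbf{G_k}$ at cost $m^e\,\mathrm{poly}(n,b)$. The polynomial may depend on $k$, $\gamma$ and $e$. Our results describe the hierarchy of [5] as follows.

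**Theorem 5** *The following statements hold both with and without the assumption of free disposal.*

*(a) For all $k$ and $\gamma\ge1$, we have $k-C\sqrt\gamma\le e_k(\gamma)\le k$. If $\gamma\ge\pi^2k^2+6$, then $e_k(\gamma)\le1$.*

*(b) If $g(m)\to\infty$ and $g(m)\le m^{1/20}$, the best ratio achievable on $\mathbf{G_{g(m)}}$ at cost $\mathrm{poly}(n,m,b)$ is $\Theta(g(m)^2)$.*

*(c) If $g(m)\to\infty$, every algorithm for real-valued valuations in $\mathbf{G_{g(m)}}$ that asks polynomially many value queries has ratio at least $m^{1-o(1)}$.*

We leave open the leading constant of the threshold, and the exact order of $k-e_k(\gamma)$ below it.

## A Appendix

We write $T_s$ for the Chebyshev polynomial with $T_s(\cos\theta)=\cos s\theta$.

### A.1 The hard valuations

This section constructs the instances used for Theorem 3.

**Parameters.** Let $s\ge3$ be an integer, and suppose that $k\ge30s+101$ and $m\ge k^{20}$. Let $d$ be the largest odd integer not exceeding $k-30s$. Put
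$$K=s^2,\qquad n=K(K+4d),\qquad r=\left\lfloor\frac m{2n^2}\right\rfloor,\qquad L=\left\lfloor\frac m{2n}\right\rfloor,$$
$$\tau=\sqrt{\frac{4k\ln m}{L}},\qquad N=\left\lfloor\frac{\tau^{-2d}}{m^4}\right\rfloor,\qquad M=\frac m{k^6\ln m}.$$
We have $d\ge101$ and $4d\le n\le k^4$. Hence $L\ge m/(4k^4)$ and $r\ge m/(4k^8)$. Since $m\ge k^{20}\ge10^{40}$, it follows that
$$\sqrt m\le M\le\tau^{-2}\le m,\qquad \frac{M^d}{2m^4}\le N\le m^k,\qquad r>4n^2\ln N. \tag{1}$$

The bidders are indexed by $\mathbb Z_n$. The items consist of $r$ *grids*, each a copy of $\mathbb Z_n\times\mathbb Z_n$, and $L$ *groups*, each a copy of $\mathbb Z_n$. We add dummy items to bring the total to $m$.

**Lemma 1** *There is a polynomial $\varphi$ of degree at most $3s$, with $\varphi(1)=1$, such that for all $y\in[0,1]$,*
$$\frac{1}{8(1+Ky)^2}\le\varphi(1-y)\le\frac8{(1+Ky)^2},\qquad 0\le\varphi'(1-y)\le16K .$$
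*In particular, $\varphi$ maps $[0,1]$ into $(0,1]$.*

*Proof.* Let $\rho(y)=T_s(1-2y)/T_s(1+2/K)$. The polynomial $T_s$ is convex on $[1,\infty)$ and $T_s'(1)=K$, so the denominator is at least 3. Thus $|\rho|\le1/3$ on $[0,1]$. Since $\rho(-1/K)=1$, the function $\psi(y)=(1-\rho(y))/(1+Ky)$ is a polynomial of degree $s-1$. Define
$$Q(y)=(1+K)^{-2}+2K\int_y^1\psi(y')^3\,dy'.$$
Replacing $\psi(y')$ by $(1+Ky')^{-1}$ in this formula gives exactly $(1+Ky)^{-2}$. Hence $(2/3)^3\le(1+Ky)^2Q(y)\le(4/3)^3$ on $[0,1]$. Set $\varphi(1-y)=Q(y)/Q(0)$. The bounds on $\varphi$ follow, and $\varphi'(1-y)=2K\psi(y)^3/Q(0)$ lies in $[0,16K]$. ∎

**Locks.** Fix $c_1,\dots,c_N\in\{\pm1\}^r$ with $|\langle c_a,c_{a'}\rangle|\le r/n$ for all $a\ne a'$. Such vectors exist: by Hoeffding's inequality and (1), random vectors fail with probability at most $N^2e^{-r/(2n^2)}<1$. Any two of them differ in at least $r/4$ positions.

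In grid $l$, bidder $i$ has two *lines*: line $+$ is row $i$, and line $-$ is column $i$. Her *lock* $a$ consists of her line $c_a(l)$ in each grid $l$. For a fixed $a$, the locks of the $n$ bidders are disjoint.

Fix a bidder. Let $x_{l,\sigma}$ be the fraction of her line $\sigma$ in grid $l$ that she receives. We regard these $2r$ numbers as independent variables in $[0,1]$, and put $f_{l,\sigma}=\varphi(x_{l,\sigma})$. Writing $\mathbb E_l$ for the average over the grids, define
$$X=\mathbb E_l[x_{l,+}+x_{l,-}],\qquad F=\mathbb E_l[f_{l,+}+f_{l,-}],\qquad Y=\mathbb E_l[f_{l,+}f_{l,-}],$$
$$X_a=\mathbb E_l[x_{l,c_a(l)}],\qquad\Delta_a=\mathbb E_l[c_a(l)(f_{l,+}-f_{l,-})],\qquad\Gamma_a=\varphi(X_a)\,\Delta_a^4\,F^5 .$$
We add a superscript $i$ when the bidder needs to be named. The polynomial $\Gamma_a$ has degree at most $30s$. Since $|\Delta_a|\le1$ and $0<F\le2$,
$$0\le\Gamma_a\le32\,\varphi(X_a)\Delta_a^2\le32\,\Delta_a^2 . \tag{2}$$

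**Lemma 2** *Let $C_0=2^{20}$, and let $\partial$ denote the derivative in any one variable $x_{l,\sigma}$.*

*(a) If the bidder's grid items are exactly her lock $a$, then $\Gamma_a\ge1/16$.*

*(b) If $0\le\lambda_a\le1$ and $\sum_a\lambda_a\le2n$, then $\sum_a\lambda_a\Delta_a^2\le3$.*

*(c) $|\partial\Gamma_a|\le C_0K\Delta_a^2/r$.*

*(d) $\partial\Gamma_a\ge-C_0\,\Delta_a^2\,Y\,\partial F$.*

*Proof.* (a) In each grid she holds one full line and one cell of the other. Since $K\ge9$, we have $\varphi(1/n)\le8(1+K/2)^{-2}\le1/2$. So $X_a=1$, $\Delta_a\ge1/2$ and $F\ge1$.

(b) Consider the Gram matrix of the vectors $\sqrt{\lambda_a/r}\,c_a$. Its diagonal entries are at most 1, and its off-diagonal part has Frobenius norm at most $\frac1n\sum_a\lambda_a\le2$. So its operator norm is at most 3. The vector $\big((f_{l,+}-f_{l,-})/\sqrt r\big)_l$ has norm at most 1, and its inner product with the $a$-th vector is $\sqrt{\lambda_a}\Delta_a$. The claim follows.

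(c) We have $\partial F=\varphi'(x_{l,\sigma})/r$ and $\partial\Delta_a=\pm\partial F$. Therefore
$$\partial\Gamma_a=\partial[\varphi(X_a)]\,\Delta_a^4F^5+\varphi(X_a)\,\Delta_a^3F^4\,(5\Delta_a\pm4F)\,\partial F. \tag{3}$$
Both $\partial[\varphi(X_a)]$ and $\partial F$ lie in $[0,16K/r]$. Hence $|\partial\Gamma_a|\le(16K/r)(32+80+128)\Delta_a^2$.

(d) The first term of (3) is non-negative. If $\Delta_a\ge4F/5$, so is the second. Suppose that $\Delta_a<4F/5$, and let
$$\nu=\mathbb E_l[f_{l,-c_a(l)}]=(F-\Delta_a)/2 .$$
Then $F/10<\nu\le1$. We use Lemma 1, followed by Jensen's inequality for the convex function $(1+Ky)^{-2}$ with weights proportional to $f_{l,-c_a(l)}\le1$:
$$Y\ge\frac18\,\mathbb E_l\!\left[\frac{f_{l,-c_a(l)}}{(1+K(1-x_{l,c_a(l)}))^2}\right]\ge\frac{\nu}{8\,(1+K(1-X_a)/\nu)^2}\ge\frac{\nu^3}{8(1+K(1-X_a))^2}\ge\frac{\nu^3\varphi(X_a)}{64}.$$
Thus $\varphi(X_a)F^3\le64000\,Y$. The second term of (3) is at least $-4\varphi(X_a)|\Delta_a|^3F^5\,\partial F$. This is at least $-16\cdot64000\,\Delta_a^2\,Y\,\partial F$, and $16\cdot64000\le C_0$. ∎

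The next lemma says that few bidders can hold conflicting lines almost intact.

**Lemma 3** *In every allocation, $\sum_iY^i\le64(1+n/K)$. Moreover, if the bidders of some subset are assigned distinct indices $a_i$, then the sum of $\varphi(X^i_{a_i})$ over this subset is at most $8(1+8n/K)$.*

*Proof.* Suppose that $y_1,y_2,\dots$ are non-negative and that, for every $j$, any $j$ of them sum to at least $j(j-1)/D$. Then the $j$-th smallest is at least $(j-1)/D$. Comparison with an integral gives
$$\sum_i(1+Ky_i)^{-2}\le1+D/K. \tag{4}$$

Fix a grid $l$, and let $y_i=(1-x^i_{l,+})+(1-x^i_{l,-})$. For $i\ne i'$, the cell $(i,i')$ is missing from the row of bidder $i$ or from the column of bidder $i'$. So (4) holds with $D=n$. By Lemma 1, $f^i_{l,+}f^i_{l,-}\le64(1+Ky_i)^{-2}$. Summing over $i$ and averaging over $l$ proves the first claim.

Next let $y_i=1-X^i_{a_i}$, so that bidder $i$ lacks $rny_i$ cells of her lock $a_i$. The locks of two bidders $i,i'$ share at least $r/4$ cells, each of the form $(i,i')$ or $(i',i)$. These cells are different for different pairs of bidders, and each is lost by at least one of the two. So (4) holds with $D=8n$, and Lemma 1 gives the second claim. ∎

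**Keys.** Let $z_{j,h}\in[0,1]$ be the variable for item $h$ of group $j$, and let $t$ be the average of these $nL$ variables. For $\omega\in\mathbb Z_n^L$, the *key* $\omega$ of bidder $i$ consists of item $i+\omega(j)$ of each group $j$. For a fixed $\omega$, the keys of the $n$ bidders are disjoint. For bidder $i$, define
$$u_\omega(z)=\frac1L\sum_{j=1}^Lz_{j,\,i+\omega(j)}-t,\qquad P(z)=\mathbb E_\omega[u_\omega(z)^d],$$
where $\omega$ is uniform in the expectation. If her group items are exactly her key $\omega$, then $u_\omega=1-1/n$. In general,
$$-t\le u_\omega\le1,\qquad\frac{\partial u_\omega}{\partial z_{j,h}}\ge-\frac1{nL}. \tag{5}$$
For fixed $z$ and uniform $\omega$, Hoeffding's inequality gives
$$\Pr[\,|u_\omega(z)|\ge y\,]\le2e^{-2Ly^2}\qquad(y\ge0). \tag{6}$$

Choose $\omega_1,\dots,\omega_N$ independently and uniformly, and write $u_a=u_{\omega_a}$. Define
$$\beta(u)=\operatorname{sgn}(u)\max\{|u|^d-\tau^d,0\},\qquad\lambda_a=|u_a|^{d-1}\,\mathbf 1[\,|u_a|>\tau\,].$$
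Then $0\le\lambda_a\le1$. Also $\beta'(u_a)=d\lambda_a$ whenever $|u_a|\ne\tau$, and (5) gives
$$-t\lambda_a\le\beta(u_a)\le\lambda_a. \tag{7}$$

**Lemma 4** *Fix sets $A_1,\dots,A_n\subseteq\{1,\dots,N\}$. With probability at least $0.99$ over the keys, the following hold for every bidder $i$.*

*(a) $\sum_{a=1}^N\lambda_a\le2n$ for all $z\in[0,1]^{nL}$.*

*(b) $\big|\sum_{a\in A_i}\big(u_a^d-P-\beta(u_a)\big)\Gamma_a\big|\le1/m$ at every bundle.*

*Proof.* (a) Integrating (6) gives $\mathbb E\,e^{Lu_a^2}\le3$. So for a fixed Boolean $z$ and a fixed non-empty set $J$ of indices,
$$\Pr\Big[\sum_{a\in J}u_a^2>n+|J|\tau^2/2\Big]\le e^{-nL}(3m^{-2k})^{|J|}.$$
There are $n$ bidders, $2^{nL}$ Boolean vectors, and at most $m^{kj}$ sets of size $j$. Hence, except with probability $n\sum_{j\ge1}(3m^{-k})^j<0.005$, we have
$$\sum_{a\in J}u_a^2\le n+|J|\tau^2/2$$
for all bidders, all $J$ and all Boolean $z$. The left side is convex in $z$, so the inequality holds on the whole cube.

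For a given $z$, take $J=\{a:|u_a|>\tau\}$. Then $|J|\tau^2\le\sum_{a\in J}u_a^2$, so $\sum_{a\in J}u_a^2\le2n$. Since $\lambda_a\le u_a^2$ on $J$ and $\lambda_a=0$ elsewhere, (a) follows.

(b) Fix a bidder and a bundle. The numbers $\Gamma_a\in[0,32]$ do not depend on the keys. The variables $\xi_a=u_a^d-\beta(u_a)$ are independent and lie in $[-\tau^d,\tau^d]$. The sum in (b) equals
$$\sum_{a\in A_i}(\xi_a-\mathbb E\xi_a)\Gamma_a-\sum_{a\in A_i}\mathbb E[\beta(u_a)]\,\Gamma_a .$$
By (6), the second sum has absolute value at most $32N\cdot2m^{-8k}\le1/(2m)$. By Hoeffding's inequality, the first exceeds $1/(2m)$ in absolute value with probability at most
$$2\exp\!\left(-\frac1{8192\,m^2N\tau^{2d}}\right)\le2e^{-m^2/8192}.$$
A union bound over the $n2^m$ choices gives failure probability less than $0.005$. ∎

**The valuations.** Assume that the conclusions of Lemma 4 hold. For bidder $i$, define
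$$B=3C_0\big[\,YF+(d+K)\,t\,(1+X)\,\big],$$
$$V=B+\sum_{a\in A_i}(u_a^d-P)\,\Gamma_a,\qquad W=B+\sum_{a\in A_i}\beta(u_a)\,\Gamma_a .$$
The function $V$ is a polynomial of degree at most $d+30s\le k$ in the indicator vector of the bundle. We have $|V-W|\le1/m$ at every bundle, and $V(\emptyset)=W(\emptyset)=B(\emptyset)\ge0$. By Lemmas 4(a) and 2(b), at every point $(x,z)$,
$$\sum_a\lambda_a\Delta_a^2\le3,\qquad\text{and hence, by (2),}\qquad\sum_a\lambda_a\Gamma_a\le96. \tag{8}$$

**Lemma 5** *$W$ is non-decreasing in each of the variables $x_{l,\sigma}$ and $z_{j,h}$.*

*Proof.* As a function of one variable $z_{j,h}$, $W$ is continuous and piecewise polynomial. By (5) and (8), outside finitely many points its derivative is at least
$$\frac{3C_0d}{nL}-\frac d{nL}\sum_a\lambda_a\Gamma_a\ge0 .$$

Now let $\partial$ be the derivative in $x_{l,\sigma}$. Apply Lemma 2(d) when $\beta(u_a)\ge0$, and Lemma 2(c) when $\beta(u_a)<0$. In both cases, (7) gives
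$$\beta(u_a)\,\partial\Gamma_a\ge-C_0\,\lambda_a\Delta_a^2\,\big(Y\,\partial F+Kt/r\big).$$
By (8), the sum over $a\in A_i$ is at least $-3C_0(Y\partial F+Kt/r)$. On the other hand, $\partial Y\ge0$, so $\partial B\ge3C_0(Y\partial F+Kt/r)$. Hence $\partial W\ge0$. ∎

Write $V-V(\emptyset)$ as a multilinear polynomial in the indicator vector. It has at most $m^k$ monomials and no constant term. Round each coefficient to the nearest multiple of $m^{-k-1}$, and call the result $\widetilde V$. At every bundle, $\widetilde V$ differs from $W-W(\emptyset)$ by at most $2/m$. Define
$$v_i(S)=\widetilde V(S)+4|S|/m .$$

**Lemma 6** *Each $v_i$ is a monotone valuation in $\mathbf{G_k}$, and $m^{k+1}v_i$ takes integer values not exceeding $m^{k+2}$. Moreover, for an absolute constant $C_1\ge1$:*

*(a) if $A_1,\dots,A_n$ have a common element, then $\mathrm{OPT}\ge n/32$;*

*(b) if $A_1,\dots,A_n$ are pairwise disjoint, then $\mathrm{OPT}\le C_1n/K$.*

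*Proof.* By Lemma 5, adding an item does not decrease $W$, so it decreases $\widetilde V$ by at most $4/m$. Hence $v_i$ is monotone. Since $v_i(\emptyset)=0$, it is non-negative. Its degree is at most $k$, and its values are multiples of $m^{-k-1}$. By (7) and (8), $W\le96+3C_0(2+3(d+K))$, so $v_i\le m$.

(a) Let $a$ be a common element. Give each bidder her lock $a$ and her key $\omega_a$. These bundles are disjoint. We have $\beta(u_a)\ge1-d/n-\tau^d\ge1/2$, so by Lemma 2(a) the term $a$ contributes at least $1/32$ to $W$.

By (7) and (8), the other terms contribute at least $-96t$ in total, and the second summand of $B$ compensates for this. The first summand of $B$ is at least $B(\emptyset)$. So $W-W(\emptyset)\ge1/32$. The bundles are non-empty, and therefore each bidder has value at least $1/32-2/m+4/m\ge1/32$.

(b) Fix an allocation. For each bidder with $A_i\ne\emptyset$, let $a_i\in A_i$ maximize $\varphi(X_a^i)$. These indices are distinct. By (2), (7) and (8),
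$$\sum_{a\in A_i}\beta(u_a)\Gamma_a\le96\,\varphi(X^i_{a_i}).$$
Also $F\le2$, $X\le2$ and $\sum_it^i\le1$. By Lemma 3, the welfare is at most
$$768\left(1+\frac{8n}K\right)+3C_0\left[128\left(1+\frac nK\right)+3(d+K)\right]+\frac{2n}m+4 .$$
Since $n/K=K+4d$, this is at most $C_1n/K$ for an absolute constant $C_1$. ∎

### A.2 Proofs

*Proof (**Proof of Proposition 1**).* If $v(S)=0$, take $w=0$. Otherwise scale so that $v(S)=1$. For $R\subseteq S$, let $H(R)=1-v(S\setminus R)$. Since $v\ge0$ and $S$ is lean, $H$ takes values in $[0,1]$. Its multilinear extension has degree at most $k$, vanishes at 0, and maps $[0,1]^S$ into $[0,1]$.

We must bound the minimum of $w(S)$ subject to $w\ge0$ and $w(R)\ge H(R)$ for all non-empty $R\subseteq S$. By linear programming duality, this minimum equals
$$\Lambda=\max\Big\{\sum_Ry_RH(R):\ y\ge0,\ \sum_{R\ni e}y_R\le1\text{ for all }e\in S\Big\}.$$
The maximum is attained at a rational vertex. So, for arbitrarily large integers $\ell$, there is a list $R_1,\dots,R_J$, with repetitions, in which each item occurs at most $\ell$ times and $\sum_jH(R_j)=\ell\Lambda$.

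Put $D=\lceil\frac\pi2\sqrt\ell\,\rceil$ and $\delta=1-\cos(\pi/D)$, so that $\delta\le\pi^2/(2D^2)\le2/\ell$. The polynomial $\chi(y)=(1-T_D(1-\delta y))/2$ satisfies $\chi(0)=0$ and $\chi(1)=1$, and it maps $[0,\ell]$ into $[0,1]$. For $\xi\in\{0,1\}^J$, let
$$\Phi(\xi)=H\bigg(\Big(\chi\Big(\sum_{j:\,e\in R_j}\xi_j\Big)\Big)_{e\in S}\bigg).$$
Then $\Phi$ has degree at most $kD$ and takes values in $[0,1]$. It vanishes at 0, and its value at the $j$-th unit vector is $H(R_j)$.

Let $\phi(y)$ be the expectation of $\Phi$ when the $\xi_j$ are independent Bernoulli variables with mean $y$. Then $\phi$ is a polynomial of degree at most $kD$ mapping $[0,1]$ into $[0,1]$, and $\phi'(0)=\sum_jH(R_j)$. Markov's inequality for polynomials states that such a polynomial satisfies $|\phi'|\le(kD)^2$ on $[0,1]$. So $\Lambda\le k^2D^2/\ell$. Letting $\ell\to\infty$ gives $\Lambda\le\kappa$. ∎

*Proof (**Proof of Theorem 1**).* Let $p^i\ge0$ be the vector seen by bidder $i$. Her bundle $S_i$ is lean, so Proposition 1 applies. Rounding up preserves the bound on losses, and gives $w_i(S_i)\le(\kappa+1)v_i(S_i)$. Comparing $S_i$ with the empty bundle gives $p^i(S_i)\le v_i(S_i)/2$. Put $U=\sum_iv_i(S_i)$.

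Let $R_i$ be the set of items of $S_i$ that are claimed by later bidders. Charge each $e\in R_i$ to the next bidder $j$ who claims it. Then $w_{i,e}\le p^j_e$, and each pair $(j,e)$ is charged at most once. So the welfare is at least
$$U-\sum_iw_i(R_i)\ge U-\sum_jp^j(S_j)\ge U/2 .$$

Let $(O_1,\dots,O_n)$ be optimal, and let $p$ be the final vector. By the choice of $S_i$, we have $v_i(O_i)\le v_i(S_i)+2p(O_i)$. Summing gives $\mathrm{OPT}\le U+2(\kappa+1)U$. The ratio is therefore at most $4\kappa+6=\pi^2k^2+6$.

A message consists of a bundle, a value, and $m$ non-negative integers with sum at most $(\kappa+1)m$. There are at most $\binom{\lceil(\kappa+2)m\rceil}{m}\le(e(\kappa+3))^m$ such integer vectors. So $b+O(m\log(k+1))$ bits suffice. ∎

*Proof (**Proof of Theorem 2**).* For each valuation profile, fix an optimal allocation $(O_i)$ and supporting vectors $w_i$ of its bundles. Let Util and Rev denote the expected total utility and the expected revenue. In both parts we show that
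$$\mathrm{Util}+2\kappa\,\mathrm{Rev}\ge\mathbb E[\mathrm{OPT}]/2. \tag{9}$$
Bidders can abstain, so $\mathrm{Util}\ge0$. As $2\kappa\ge1$, (9) implies that the expected welfare $\mathrm{Util}+\mathrm{Rev}$ is at least $\mathbb E[\mathrm{OPT}]/(4\kappa)$.

(a) Post the prices $p=\mathbb E[\sum_iw_i]/(2\kappa)$, so that $p(I)\le\mathbb E[\mathrm{OPT}]/2$. Let $R_i$ be the set sold before bidder $i$ arrives. She could draw fresh valuations for the other bidders, compute $O_i$ for the resulting profile, and buy $O_i\setminus R_i$. That profile has the original distribution and is independent of $R_i$. By Proposition 1, her expected utility is at least
$$\mathbb E[v_i(O_i)]-\sum_e\mathbb E[w_{i,e}]\Pr[e\text{ is eventually sold}]-\mathbb E[p(O_i)].$$
Summing over $i$ gives $\mathrm{Util}\ge\mathbb E[\mathrm{OPT}]-2\kappa\,\mathrm{Rev}-p(I)$, which implies (9).

(b) Given a bid profile, let $p_e$ be the highest bid on $e$, or 0 if there is none. Let bidder $i$ deviate by bidding $w_{i,e}/(2\kappa)$ on each $e\in O_i$ and abstaining elsewhere. She pays at most $v_i(O_i)/2$. If she loses $e\in O_i$, then $w_{i,e}\le2\kappa p_e$. By Proposition 1, her utility is at least $v_i(O_i)/2-2\kappa\,p(O_i)$. The deviation does not depend on the bid profile. Taking expectations in the equilibrium and summing over $i$ gives (9). ∎

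*Proof (**Proof of Theorem 3**).* We use the following result [12]. Suppose that $n$ players hold subsets of $\{1,\dots,N\}$, which are promised either to be pairwise disjoint or to have an element common to all. Every randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ has cost $\Omega(N/n)$. This holds also with public coins.

Let $s=\lceil8\sqrt{C_1\gamma}\,\rceil+1$, so that $C_1n/K<n/(64\gamma)$. If $C$ is large enough, then $k\ge C\sqrt\gamma$ implies $k\ge30s+101$. So Section A.1 applies, with $n\le k^4$.

Suppose that there is an auction protocol with ratio $\gamma$ and cost $Z$. Given sets $A_1,\dots,A_n$, the players draw the keys with public coins. Player $i$ forms the $b$-bit valuation $m^{k+1}v_i$, which depends only on $A_i$ and public data. If the conclusions of Lemma 4 fail for her, she uses the zero valuation instead.

The players run the auction protocol $\lceil4\gamma\rceil$ times independently, and announce their values after each run. They declare that there is a common element if, in some run, the welfare before scaling is at least $n/(64\gamma)$.

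Assume that the conclusions of Lemma 4 hold. If the sets are pairwise disjoint, the answer is correct by Lemma 6(b). Suppose that they have a common element. In each run, the welfare is at most OPT and has expectation at least $\mathrm{OPT}/\gamma$. So it is at least $\mathrm{OPT}/(2\gamma)$ with probability at least $1/(2\gamma)$, and $\mathrm{OPT}/(2\gamma)\ge n/(64\gamma)$ by Lemma 6(a). The total error probability is at most $0.01+e^{-2}<1/3$. Consequently,
$$\lceil4\gamma\rceil(Z+nb)=\Omega(N/n).$$
We have $\gamma n\le k^6$, $nb\le m$ and $M^d\ge m^{50}$. For $C$ large enough, (1) now gives
$$Z\ge M^d/m^5-m\ge M^d/m^6\ge M^{d-12}.$$
Finally, $d-12\ge k-30s-13\ge k-C\sqrt\gamma$ if $C$ is large enough. ∎

*Proof (**Proof of Theorem 4**).* We hide a single key in Gaussian noise. The information bound is the usual chain-rule argument from adaptive sensing; see [3].

We choose new parameters. Let $d$ be the largest odd integer not exceeding $k$, and put $L=\lceil d(qm^5)^{1/d}\rceil$ and $n=\lfloor m/L\rfloor$. If $n<2d$, then $m<4k^2(qm^5)^{1/(k-1)}$, and the claim follows from $\gamma\ge1$. So assume that $n\ge2d$.

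Use $L$ groups of $n$ items, together with dummy items, and define $t$, $u_\omega$ and $P$ as in Section A.1. Statements (5) and (6) remain valid. Integrating (6) gives, at every bundle,
$$\mathbb E_\omega[u_\omega^{2d}]\le\frac{2\,d!}{(2L)^d}\le(d/L)^d. \tag{10}$$

Let $\zeta^2=(L/d)^d/(4m^3)$, so that $\zeta^2\ge qn^2/4$. Given a real vector $\eta_i$ indexed by $\mathbb Z_n^L$, let bidder $i$ answer queries according to
$$v_i(S)=P+d\,t+\frac{2|S|}m+\zeta\,n^{-L/2}\sum_\omega\eta_i(\omega)\,(u_\omega^d-P).$$
Draw $\omega^*$ uniformly. In the *null experiment*, the $\eta_i$ are independent standard Gaussian vectors, independent of $\omega^*$. In the *planted experiment*, we also add $n^{L/2}/\zeta$ to $\eta_i(\omega^*)$ for every $i$. On inputs that are not valid, we stop the algorithm before it exceeds $q$ queries, and use the empty allocation if it has no valid output.

*The planted instance.* In the planted experiment,
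$$v_i(S)=u_{\omega^*}^d+d\,t+2|S|/m+Z_i(S),$$
where $Z_i(\emptyset)=0$ and $Z_i(S)$ is a centered Gaussian variable. By (10), its variance is at most $1/(4m^3)$. Let $\mathcal E$ be the event that $|Z_i(S)|\le1/m$ for all $i$ and $S$. It fails with probability at most $2n2^me^{-2m}\le1/2$.

Since $d$ is odd, (5) shows that $u_{\omega^*}^d+d\,t$ is non-decreasing. So, on $\mathcal E$, each $v_i$ is a monotone valuation in $\mathbf{G_k}$. Allocating the keys $\omega^*$ shows that $\mathrm{OPT}\ge n(1-1/n)^d\ge n/2$. Also on $\mathcal E$, the algorithm's allocation $(S_i)$ has welfare at most $U+d+3$, where
$$U=\sum_i|u^i_{\omega^*}(S_i)|^d\in[0,n].$$

*Comparing the experiments.* A query to bidder $i$ reveals one linear functional of $\eta_i$. After orthogonalization against her earlier queries, it reveals at most one new number $\langle\eta_i,\xi\rangle$, where the unit vector $\xi$ is determined by the coins and the past answers. Given these and $\omega^*$, the new number is Gaussian with variance 1. Its mean is 0 in the null experiment and $n^{L/2}\xi(\omega^*)/\zeta$ in the planted one.

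In the null experiment, $\omega^*$ is independent of $\xi$, so $\mathbb E[n^L\xi(\omega^*)^2]=1$. Consider the joint law of $\omega^*$, the coins and the answers. By the chain rule,
$$\mathrm{KL}(\text{null}\,\|\,\text{planted})\le\frac q{2\zeta^2}\le\frac2{n^2}.$$
By Pinsker's inequality, the two laws are at total variation distance at most $1/n$.

In the null experiment the allocation is independent of $\omega^*$, so (10) gives $\mathbb E\,U\le n(d/L)^{d/2}\le1$. Hence $\mathbb E\,U\le2$ in the planted experiment. There we obtain
$$\frac n{4\gamma}\le\mathbb E[\text{welfare}\cdot\mathbf 1_{\mathcal E}]\le d+5 .$$
Since $n\ge m/(2L)$ and $k-1\le d\le k$, the theorem follows. ∎

*Proof (**Proof of Theorem 5**).* All our lower bounds use monotone valuations, while Theorem 1 and full revelation apply to all of $\mathbf{G_k}$.

(a) The upper bounds follow from full revelation and from Theorem 1. The lower bound is trivial if $k<C\sqrt\gamma$. Otherwise, let $m\to\infty$ in Theorem 3, where $n$ is bounded and $b=O(\log m)$.

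(b) The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $k=g(m)$ and $\gamma=(k/2C)^2$, which is at least 1 for large $m$. By (1), the cost is at least $m^{g(m)/4}$, while $n$ and $b$ are polynomial in $m$.

(c) Apply Theorem 4 with $k=\min\{g(m),\lceil\log_2m\rceil\}$ and $q=m^{O(1)}$. ∎
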